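# A Short Proof of the Braess-Type Paradox in Parallel Multiple Access Channels at Low and High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the Braess-type paradox of Perlaza, Lasaulce and Debbah for the parallel multiple access channel with single-user decoding, equal power budgets and equal bandwidths. Their result concerns two transmitters and two channels at low or high signal-to-noise ratio (SNR). It says that if each transmitter is confined to one channel, then some Nash equilibrium (NE) has a sum spectral efficiency at least as large as that of the NE reached when power can be split. The original proof computes all the equilibria and compares them region by region. We give an elementary proof that avoids this classification. At high SNR, the comparison uses only the fact that a selfish transmitter spends its whole budget. It covers all positive channel gains and gives the explicit threshold $5g_{\max}/g_{\min}^2$, where $g_{\max}$ and $g_{\min}$ are the extreme gains. For sufficiently large SNR, it extends to every network with as many transmitters as channels. An example shows that the paradox can fail at intermediate SNR.

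## I. Introduction

In a parallel multiple access channel (MAC), several transmitters reach one receiver over a shared collection of orthogonal channels. When each transmitter maximizes its own spectral efficiency, two games arise. In the power allocation (PA) game, a transmitter may spread its power over all the channels. In the channel selection (CS) game, it must pick one. The outcomes are compared through the network spectral efficiency (NSE), which is the sum of the individual efficiencies.

Perlaza, Lasaulce and Debbah [1] showed that the game with fewer actions can have the better outcome, as in Braess's paradox [2]. Their main result treats two transmitters and two channels, and holds for almost all channel gains. At low SNR, the two games have the same unique NE [1, Prop. 11]. At high SNR, the PA game has one NE, the CS game has two, and at least one of these two has an NSE no smaller than that of the PA equilibrium [1, Prop. 12].

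The proof in [1], which is the only one we know of, first solves the water-filling equations. This yields eight types of PA equilibrium, each with its own region of channel gains, to be set against four types of CS equilibrium. The limits of the regions are then computed. Six PA types remain at high SNR, and their NSE is compared case by case with that of the CS equilibria.

Several other works are close to this one. The same effect was observed by simulation in parallel interference channels [3]. Frequency division is known to maximize the sum rate when the normalized cross gains are large enough [4], [5]. This does not imply the paradox, since the gains here are arbitrary, and since a frequency-division optimum may silence a transmitter, which never happens at an NE. The closest technique is that of Inaltekin and Hanly [6], who determine when a single uplink channel is best left to one transmitter. The one-channel criterion behind our Lemma 1 appears in their Example 1. The two auxiliary facts in Sec. III are also essentially known: the PA equilibrium is almost surely unique [7], and under strong interference the CS equilibria are the one-to-one assignments [8]. We reprove everything we use, each time in a few lines.

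The contributions of this paper are the following.

- We prove both parts of the main result of [1] without solving the water-filling equations. The new step is that, at high SNR, the better one-to-one assignment is at least as efficient as *every* allocation that exhausts both budgets. This follows from one polynomial identity and two cases.
- For two transmitters and two channels, we obtain an explicit SNR threshold, and we show by example that some restriction on the SNR is necessary.
- We extend the high SNR comparison to any equal number of transmitters and channels. Beyond two, [1] supports it by simulation only.

The paper is arranged as follows. Sec. II sets up the games, and Sec. III collects the auxiliary facts. Sec. IV states the paradox and its complements, Sec. V gives the example, and Sec. VI concludes. The complete proof of the result of [1] consists of Sec. III and Appendices A–C. The central argument is Appendix C.

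## II. Models

### A. System Model

There are $K$ transmitters and $S$ channels. As in [1, Sec. IV-A], all transmitters have the same budget $p_{\max}$, all channels have the same bandwidth and noise power $\sigma^2$, and $\mathrm{SNR}=p_{\max}/\sigma^2$. The gain of transmitter $k$ on channel $s$ is $g_{k,s}>0$. The gains stay fixed as the SNR varies. We write $g_{\min}$ and $g_{\max}$ for the smallest and largest gain, and set
$$a_{k,s}=\mathrm{SNR}\,g_{k,s},\qquad m=\mathrm{SNR}\,g_{\min},\qquad M=\mathrm{SNR}\,g_{\max}.$$

Let $p_{k,s}$ be the fraction of its budget that transmitter $k$ puts on channel $s$. In units of $\sigma^2$, its received power and the total power on that channel are
$$r_{k,s}=a_{k,s}\,p_{k,s},\qquad T_s=1+\sum_{k=1}^K r_{k,s}.$$
The receiver treats interference as noise. Hence the signal-to-interference-plus-noise ratio (SINR) of transmitter $k$ on channel $s$ is $r_{k,s}/(T_s-r_{k,s})$.

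### B. Game Models

In the PA game $\mathcal G_{(a)}$, transmitter $k$ chooses any nonnegative vector $\boldsymbol p_k=(p_{k,1},\dots,p_{k,S})$ with $\sum_s p_{k,s}\leqslant1$. In the CS game $\mathcal G_{(b)}$, it chooses a standard basis vector. In both games, its utility at the profile $\boldsymbol p=(\boldsymbol p_1,\dots,\boldsymbol p_K)$ is
$$u_k(\boldsymbol p)=\frac1S\sum_{s=1}^S\log_2\frac{T_s}{T_s-r_{k,s}}.\tag{1}$$
The NSE $U=\sum_k u_k$ can be written channel by channel as
$$U(\boldsymbol p)=\frac1S\log_2\prod_{s=1}^S F_s,\qquad F_s=\prod_{k=1}^K\frac{T_s}{T_s-r_{k,s}}.\tag{2}$$

**Definition 1 (Pure Nash Equilibrium).** *A profile is an NE of a game if no transmitter can raise its utility by changing only its own action.*

**Definition 2 (Full-Power and Orthogonal Profiles).** *A profile is full-power if $\sum_s p_{k,s}=1$ for every $k$. For $K=S$, it is orthogonal if there is a permutation $\pi$ with $p_{k,\pi(k)}=1$ for every $k$.*

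At the orthogonal profile given by $\pi$,
$$\prod_s F_s=\prod_k\bigl(1+a_{k,\pi(k)}\bigr).\tag{3}$$
For $K=S=2$, we follow [1] and call the two orthogonal profiles $\boldsymbol p^{(*,1)}$ (transmitter $k$ on channel $k$) and $\boldsymbol p^{(*,4)}$ (channels exchanged).

## III. Auxiliary Results

### A. The Power Allocation Game

The denominators in (1) do not depend on $\boldsymbol p_k$. Thus every transmitter ranks its own actions according to the concave function
$$\phi(\boldsymbol p)=\sum_s\ln T_s,\qquad\text{for which}\qquad\frac{\partial\phi}{\partial p_{k,s}}=\frac{a_{k,s}}{T_s}>0.\tag{4}$$
Up to normalization, this is the potential used in [1] and [7].

**Proposition 1.** *At every SNR, the game $\mathcal G_{(a)}$ has an NE, and every NE is full-power. If $K=S=2$ and $g_{1,1}g_{2,2}\neq g_{1,2}g_{2,1}$, the NE is unique.*

*Proof:* See Appendix A. ∎

### B. The Channel Selection Game

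**Proposition 2.** *If $K=S$ and $\mathrm{SNR}\geqslant g_{\max}/g_{\min}^2$, the NE of $\mathcal G_{(b)}$ are exactly the orthogonal profiles.*

*Proof:* The hypothesis reads $m^2\geqslant M$. A transmitter alone on its channel has SINR at least $m$, and one that shares has SINR at most $M/(1+m)<m$. From an orthogonal profile, every deviation leads to sharing, and so loses. In any other profile, some transmitter shares while some channel is empty, and it gains by moving there. ∎

## IV. Equilibrium Performance Analysis

### A. The Paradox with Two Transmitters and Two Channels

We start with the low SNR regime, where the two games agree.

**Proposition 3 (Low SNR).** *Let $K=S=2$, and let $g_{k,1}\neq g_{k,2}$ for $k=1,2$. For all sufficiently small SNR, the games $\mathcal G_{(a)}$ and $\mathcal G_{(b)}$ have the same unique NE. In it, each transmitter puts all its power on the channel where its gain is larger.*

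*Proof:* See Appendix B. ∎

The substance of the paradox lies in the high SNR regime.

**Theorem 4 (High SNR).** *Let $K=S=2$, with arbitrary positive gains, and suppose that*
$$\mathrm{SNR}\geqslant 5\,g_{\max}/g_{\min}^2.\tag{5}$$
*Then the NE of $\mathcal G_{(b)}$ are exactly $\boldsymbol p^{(*,1)}$ and $\boldsymbol p^{(*,4)}$. Every full-power profile $\boldsymbol p$, and in particular every NE of $\mathcal G_{(a)}$, satisfies*
$$U(\boldsymbol p)\leqslant\max\bigl\{U(\boldsymbol p^{(*,1)}),\,U(\boldsymbol p^{(*,4)})\bigr\}.\tag{6}$$
*Moreover, there are $n\in\{1,4\}$ and a finite $\mathrm{SNR}_0$, both depending only on the gains, such that*
$$U(\boldsymbol p^{(*,n)})-U(\boldsymbol p^\dagger)\geqslant0\tag{7}$$
*for all $\mathrm{SNR}\geqslant\mathrm{SNR}_0$ and every NE $\boldsymbol p^\dagger$ of $\mathcal G_{(a)}$.*

*Proof:* See Appendix C. ∎

The idea is that a transmitter with at least half of its power on a channel could, alone, carry as much on that channel as the two transmitters carry on it together.

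The conditions on the gains in Propositions 1 and 3 hold with probability one in the fading model of [1]. Hence Proposition 3 gives [1, Prop. 11], and Theorem 4 with the uniqueness in Proposition 1 gives all of [1, Prop. 12]. The remainder of this section is not needed for either.

### B. The Size of the Gap

In the course of its proof, [1, App. D] also asserts that the gap diverges when the PA equilibrium keeps splitting power at high SNR. This too can be obtained without formulas for the equilibrium.

**Proposition 5.** *Let $K=S=2$, and for each SNR let $\boldsymbol p^\dagger$ be an NE of $\mathcal G_{(a)}$.*

*(i) If the same transmitter has the strictly larger gain on both channels, then $U(\boldsymbol p^{(*,n)})-U(\boldsymbol p^\dagger)\to\infty$ as $\mathrm{SNR}\to\infty$, for both $n=1$ and $n=4$.*

*(ii) If each transmitter has the strictly larger gain on one channel, then for all sufficiently large SNR, $\boldsymbol p^\dagger$ is the orthogonal profile with the larger NSE.*

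*Proof:* See Appendix D. ∎

By (ii), the right-hand side of (7) cannot in general be replaced by a positive constant.

### C. The Case of Fully Loaded Networks

Since the proof of Theorem 4 lists no PA equilibria, it carries over to larger networks.

**Proposition 6.** *Let $K=S\geqslant2$, with arbitrary positive gains. For all SNR above a threshold depending only on $K$ and the gains, the best NE of $\mathcal G_{(b)}$ maximizes the NSE over all full-power profiles. In particular, its NSE is at least that of every NE of $\mathcal G_{(a)}$.*

*Proof:* See Appendix E. ∎

## V. A Numerical Example

The abstract and introduction of [1] describe the paradox without mentioning the SNR, while its propositions concern low and high SNR only. The following example shows that a restriction is needed.

Let $K=S=2$, and for $0<\beta<\alpha$ take
$$a_{1,1}=\alpha,\qquad a_{1,2}=\beta,\qquad a_{2,1}=a_{2,2}=c=4(1+\alpha)^2-1.$$
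Consider $\boldsymbol p_1=(1,0)$ and $\boldsymbol p_2=\bigl(\frac{c-\alpha}{2c},\frac{c+\alpha}{2c}\bigr)$. Both totals equal $T=1+(c+\alpha)/2$. Each transmitter therefore uses only channels on which its derivative (4) is largest. By concavity this is an NE of $\mathcal G_{(a)}$, and by Proposition 1 it is the only one. At this profile $F_2=T$ and $F_1>T/(1+\alpha)$, so
$$F_1F_2>\frac{(1+c)^2}{4(1+\alpha)}=(1+\alpha)(1+c).$$
At any profile of $\mathcal G_{(b)}$, the two SINRs are at most $\alpha$ and $c$, so $F_1F_2\leqslant(1+\alpha)(1+c)$. The PA equilibrium is thus strictly better than every CS profile. For $\alpha=1$ and $\beta=1/2$, it achieves $\log_2(27/4)\approx2.75$ bps/Hz, against at most $2.5$ bps/Hz.

Now take $\beta=\alpha-1$ and let $\alpha\to\infty$. Then $\mathrm{SNR}\,g_{\min}^2/g_{\max}=\beta^2/c\to1/4$. Hence the constant $5$ in (5) cannot be replaced by any constant below $1/4$.

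## VI. Conclusions

In a parallel MAC with as many transmitters as channels, the high SNR paradox has a simple cause. Selfish transmitters spend their whole budgets, the best way to spend all the budgets is a one-to-one assignment, and every such assignment is an equilibrium of the CS game. The form of the water-filling solution plays no role. The comparison concerns the best CS equilibrium, and it can fail at intermediate SNR. We make no claim about it for $K\neq S$.

## Appendix A: Proof of Proposition 1

The continuous function $\phi$ has a maximizer on the compact set of profiles, and any maximizer is an NE. Since the derivatives (4) are positive, every NE is full-power.

For uniqueness, we use the classical device of adding first-order conditions [9]. Let $\boldsymbol p$ and $\boldsymbol p'$ be NE, with totals $T_s$ and $T_s'$. At $\boldsymbol p$, transmitter $k$ does not gain by moving towards $\boldsymbol p_k'$, so $\sum_s a_{k,s}(p'_{k,s}-p_{k,s})/T_s\leqslant0$. Summing over $k$ gives $\sum_s(T'_s-T_s)/T_s\leqslant0$. Adding the same inequality with $\boldsymbol p$ and $\boldsymbol p'$ exchanged gives
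$$\sum_s\frac{(T'_s-T_s)^2}{T_sT'_s}\leqslant0.$$
Thus $T_s=T'_s$ for all $s$. For $K=S=2$, put $d_k=p'_{k,1}-p_{k,1}=p_{k,2}-p'_{k,2}$. Then $g_{1,s}d_1+g_{2,s}d_2=0$ for $s=1,2$. The determinant of this system is nonzero by hypothesis, so $d_1=d_2=0$. ∎

## Appendix B: Proof of Proposition 3

Fix $k$, and name the channels $s,t$ so that $g_{k,s}>g_{k,t}$. For small SNR, $g_{k,s}>(1+2M)g_{k,t}$. Both totals lie in $[1,1+2M]$, so $a_{k,s}/T_s>a_{k,t}/T_t>0$ at every profile. By (4), putting all the power on $s$ is a strictly dominant action in $\mathcal G_{(a)}$. This action is available in $\mathcal G_{(b)}$, so it is strictly dominant there too. ∎

## Appendix C: Proof of Theorem 4

We first bound the contribution of a single channel.

**Lemma 1.** *Let $K=S=2$ and assume (5). At every profile and for every channel $s$:*

*(a) $F_s\leqslant T_s$;*

*(b) if $p_{k,s}\geqslant1/2$, then $F_s\leqslant1+a_{k,s}$.*

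*Proof:* Let $r=r_{k,s}$, and let $I$ be the power received on $s$ from the other transmitter. By (2),
$$F_s=\frac{(1+r+I)^2}{(1+r)(1+I)}.$$
The denominator is at least $1+r+I=T_s$, which gives (a). Next, the identity
$$(1+r)^2(1+I)-(1+r+I)^2=I\,(r^2-1-I)\tag{8}$$
shows that $F_s\leqslant1+r$ whenever $r^2\geqslant1+I$. Condition (5) reads $m^2\geqslant5M$, and it forces $M\geqslant5$ because $M\geqslant m$. If $p_{k,s}\geqslant1/2$, then
$$r^2\geqslant m^2/4\geqslant5M/4\geqslant1+M\geqslant1+I.$$
Since $r\leqslant a_{k,s}$, (b) follows. ∎

*Proof of Theorem 4:* Proposition 2 identifies the NE of $\mathcal G_{(b)}$, and by Proposition 1 the NE of $\mathcal G_{(a)}$ are full-power.

Let $\boldsymbol p$ be full-power. For each transmitter, choose a *main channel* that carries at least half of its power. By (2) and (3), inequality (6) follows if we can match transmitters to channels so that $F_s\leqslant1+a_{k,s}$ for both matched pairs $(k,s)$.

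*Case 1: the main channels differ.* Match each transmitter to its main channel and apply (b) twice.

*Case 2: both have the main channel $s$.* Each then puts at most half of its power on the other channel $t$. Match $t$ to a transmitter $j$ whose gain on $t$ is largest. By (a),
$$F_t\leqslant T_t\leqslant1+\tfrac12(a_{1,t}+a_{2,t})\leqslant1+a_{j,t}.$$
Match $s$ to the remaining transmitter and apply (b).

This proves (6). Finally, $(1+a_{1,1})(1+a_{2,2})-(1+a_{1,2})(1+a_{2,1})$ is a polynomial in the SNR, so its sign is eventually constant. One fixed $n$ therefore attains the maximum in (6) for all large SNR, which gives (7). ∎

## Appendix D: Proof of Proposition 5

(i) Say $g_{1,s}>g_{2,s}$ for both $s$. Suppose that, for some $n$, the gap is bounded above along a sequence $\mathrm{SNR}\to\infty$. Passing to a subsequence, $\boldsymbol p^\dagger$ converges to a full-power profile $\boldsymbol q$.

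By (2) and (3), the product $F_1F_2$ at $\boldsymbol p^\dagger$ is at least a positive constant times $\mathrm{SNR}^2$. Each factor is at most $1+2M$ by Lemma 1(a), so both factors tend to infinity. If $q_{1,s}q_{2,s}>0$ for some $s$, then $F_s$ would have a finite limit by (2). Hence no channel is shared in $\boldsymbol q$, and $\boldsymbol q$ is orthogonal.

Let $s$ and $t$ be the channels of transmitters 1 and 2 in $\boldsymbol q$. Along the sequence,
$$p^\dagger_{1,s}\to1,\qquad \frac{a_{1,s}}{T_s}\to1,\qquad\frac{a_{1,t}}{T_t}\to\frac{g_{1,t}}{g_{2,t}}>1.$$
By (4), transmitter 1 eventually gains by shifting a little power from $s$ to $t$. This contradicts the NE property.

(ii) Say $g_{1,1}>g_{2,1}$ and $g_{2,2}>g_{1,2}$. By (3), $\boldsymbol p^{(*,1)}$ is the better orthogonal profile. At this profile, as $\mathrm{SNR}\to\infty$, the derivative (4) of each transmitter tends to $1$ on its own channel. On the other channel, it tends to $g_{1,2}/g_{2,2}<1$ for transmitter 1 and to $g_{2,1}/g_{1,1}<1$ for transmitter 2. By concavity, $\boldsymbol p^{(*,1)}$ is an NE of $\mathcal G_{(a)}$ for large SNR. It is the only one by Proposition 1, since $g_{1,1}g_{2,2}>g_{1,2}g_{2,1}$. ∎

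## Appendix E: Proof of Proposition 6

Take the SNR so large that $(m/K)^2\geqslant1+KM$. By Proposition 2, the NE of $\mathcal G_{(b)}$ are then the orthogonal profiles.

Let $\boldsymbol p$ be full-power. Fix $k$ and $s$, and put $r=r_{k,s}$ and $I=\sum_{j\neq k}r_{j,s}$. Applying $\prod_j(1-x_j)\geqslant1-\sum_jx_j$ to the numbers $x_j=r_{j,s}/T_s\in[0,1]$, $j\neq k$, gives
$$F_s\leqslant\frac{T_s^2}{(1+r)(1+I)}\leqslant T_s\leqslant1+KM.\tag{9}$$
(This merging of interferers is an instance of the Schur convexity noted in [6, Lemma 1].) If $p_{k,s}\geqslant1/K$, then $r^2\geqslant(m/K)^2\geqslant1+I$, and (8) and (9) give $F_s\leqslant1+a_{k,s}$.

For each transmitter $k$, choose a main channel $\pi(k)$ with $p_{k,\pi(k)}\geqslant1/K$. If $\pi$ is a permutation, then $\prod_sF_s\leqslant\prod_k(1+a_{k,\pi(k)})$, and we conclude by (3).

Otherwise, two transmitters have the same main channel $s$. Taking $k$ to be one of them, we have $r,I\geqslant m/K$ in (9), so $F_s\leqslant K^2(1+KM)^2/m^2$. Therefore
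$$\prod_tF_t\leqslant\frac{K^2(1+KM)^{K+1}}{m^2}.$$
This bound does not depend on $\boldsymbol p$ and is $O(\mathrm{SNR}^{K-1})$. For large SNR it is below $m^K$, which every orthogonal profile exceeds by (3). The last assertion of the proposition follows from Proposition 1. ∎
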